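# Embedding Covert Information When the Warden May Fail to Decode

Claude

*Autonomous unpublished manuscript*

## Abstract

A transmitter sends a common message to two receivers and hides from one of them, the warden, a second message meant for the other. We ask how long the covert message can be when the warden is not told the common message, decodes it with error probability $\epsilon\in(0,1)$, and must be kept within variational distance $\delta\in(0,1)$. We consider binary-input discrete memoryless channels with positive transition probabilities, on which the legitimate receiver has the strictly larger mutual information at the warden's capacity-achieving input.

For innocent codebooks of second-order optimal size, we find the exact covert throughput. It is a constant times $\sqrt n$ if $\epsilon+\delta<1$, and a constant times $n$ if $\epsilon+\delta\ge1$. For codebooks that need only achieve capacity, but for which the warden's undetected errors vanish with and without a covert message, we find the constant for $\epsilon+\delta<1$ in closed form. The converses cover all codes in these two classes and allow any secret key. Our codes use $O(\sqrt n)$ key bits, and none on binary symmetric channels.

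## I. Introduction

A transmitter that must appear silent can typically send only $O(\sqrt n)$ bits in $n$ channel uses [2]. The constant in this square-root law is known under relative entropy [3], [4] and under variational distance [5]. Arumugam and Bloch [1] replaced silence by an innocent transmission: the warden receives a common message at a rate approaching his capacity, and the covert message is carried by a few flipped symbols of the codeword. They found the square-root constant under relative entropy, with covertness measured conditionally on the common message. Later work treats embedding in a given code [6] and covert users who share a channel with non-covert ones [7]. There too, the warden is given the overt message or decodes it reliably.

The model of [1] sits at a critical point. Just below capacity, the warden recovers the codeword and can inspect the noise around it. Just above capacity, the output of a random code looks memoryless to him, and the codeword could be replaced altogether. A code of the largest size for a fixed error probability $\epsilon$ lies between these two situations. How much covert throughput do the warden's decoding failures provide?

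The closest work is that of Chen and Cao [8]. For a codebook with i.i.d. symbols at a second-order rate, and a fixed channel perturbation of order $n^{-1/2}$, they compute the limiting variational distance between the two output distributions. They do not optimize the codebook or the perturbation, so their result gives no converse for general codes. We solve the coding problem for the binary-input channels described in Section III.

- For innocent codebooks of second-order optimal size and $\epsilon+\delta<1$, the optimal covert message has $(L(\epsilon,\delta)+o(1))\sqrt n$ nats, where $L$ is a Gaussian optimization in two variables. For $\epsilon+\delta\ge1$ the optimal covert rate is positive, and we determine it.
- For capacity-achieving codebooks whose decoding failures are erasures under both hypotheses, and $\epsilon+\delta<1$, the constant is $2\Gamma\,\Phi^{-1}\big(\frac12+\frac{\delta}{2(1-\epsilon)}\big)$, where $\Gamma$ depends only on the channel.

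Our achievability proof uses the flipping process of [1] and, like [8], splits the output distribution according to information density. It also randomizes the composition of the innocent codewords, which removes the contribution of undecodable outputs.

The main difficulty is the converse. The warden must inspect the noise around a codeword that was itself selected by that noise, and the transmitter need not stay near any innocent codeword. We construct a test in which the warden checks that his decision survives arbitrary changes on a random set of about $\sqrt n$ positions. We then show that such a decision cannot overfit the noise. This is in the spirit of the link between stability and generalization in learning theory [9]. We also use the monotonicity of decoding regions, familiar from work on decoding thresholds [10].

Section II fixes notation and Section III describes the model. Section IV introduces the limiting Gaussian problem and the stability inequality. Section V contains the achievability and converse theorems, with supporting proofs in the appendices.

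## II. Notation

Logarithms are natural, and boldface letters denote words of length $n$. We write $\bar a=1-a$ for a bit $a$, $d$ for Hamming distance, and $r^+=\max(r,0)$. Mutual information, relative entropy and chi-squared divergence are denoted by $\mathbb I$, $\mathbb D$ and $\chi_2$. The variational distance is $\mathbb V(P,Q)=\sum_z(P(z)-Q(z))^+$. The standard normal distribution function is $\Phi$, and $\Phi_2(\cdot,\cdot;\rho)$ is its bivariate version with correlation $\rho$. "With high probability" means with probability tending to one as $n\to\infty$.

## III. Channel model

Alice communicates with Bob and the warden Willie over a memoryless channel $W_{YZ|X}$ with inputs in $\{0,1\}$ and finite output alphabets. Input $a$ induces the distributions $P_a$ at Bob and $Q_a$ at Willie. A word $\mathbf x$ induces the product distributions $P_{\mathbf x}$ and $Q_{\mathbf x}$. We assume the following throughout.

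- All $P_a(y)$ and $Q_a(z)$ are positive, and $Q_0\ne Q_1$. Willie's channel then has capacity $C>0$, attained by a unique input distribution $\Lambda=(\lambda_0,\lambda_1)$.
- $I_Y\triangleq\mathbb I(\Lambda,W_{Y|X})>C$.

Let $P_*$ and $Q_*$ be the output distributions induced by $\Lambda$, and let $\imath(a,z)=\log(Q_a(z)/Q_*(z))$. Both $\lambda_a$ are positive, so $\mathbb D(Q_a\|Q_*)=C$ for both inputs. The dispersion is $V=\sum_{a,z}\lambda_aQ_a(z)(\imath(a,z)-C)^2>0$.

The common message $J$, the covert message and a secret key shared by Alice and Bob are independent and uniform on sets of sizes $M_2$, $M_1$ and $M_0$. Under hypothesis $H_0$, Alice sends the *innocent codeword* $\mathbf c_J$, which does not depend on the key. Under $H_1$, she sends a word $\mathbf x_{ijk}$ determined by the covert message $i$, the common message $j$ and the key $k$. Bob must recover the hypothesis, $J$, and the covert message if there is one.

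Willie knows the code, but neither the key nor $J$. His observation has distribution

$$\overline Q=\frac1{M_2}\sum_jQ_{\mathbf c_j}\ \text{ under }H_0,\qquad \widehat Q=\frac1{M_2}\sum_j\widehat Q_j\ \text{ under }H_1,\qquad\text{where } \widehat Q_j=\frac1{M_0M_1}\sum_{i,k}Q_{\mathbf x_{ijk}}.$$

Fix $\epsilon,\delta\in(0,1)$ and put $t=\Phi^{-1}(1-\epsilon)$. A sequence of codes is *admissible* if Bob's average error probability vanishes under both hypotheses, and Willie has an estimate $\widetilde J$ such that

$$\limsup_{n\to\infty}\mathbb P_0(\widetilde J\ne J)\le\epsilon,\qquad\limsup_{n\to\infty}\mathbb V(\overline Q,\widehat Q)\le\delta.\tag{1}$$

Here $\mathbb P_0$ denotes probability under $H_0$. We study two classes of admissible sequences.

- A sequence is *dispersion-optimal* if $\log M_2\ge nC-t\sqrt{nV}-o(\sqrt n)$. To this order, no code with error probability $\epsilon$ is larger [11]. Nothing is required of Willie's decoder under $H_1$.
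- A sequence is *flagged* if $\log M_2\ge nC-o(n)$ and the probability that $\widetilde J$ is a wrong message vanishes under both hypotheses. The decoder may declare an erasure, which counts as an error in (1).

## IV. Preliminaries

Put $D_a^P=\mathbb D(P_{\bar a}\|P_a)$, $D_a^Q=\mathbb D(Q_{\bar a}\|Q_a)$ and $\chi_a=\chi_2(Q_{\bar a}\|Q_a)$. All of these are positive. A vector $\theta\in[0,\infty)^2$ describes the process of [1] that flips each symbol $a$ with probability $\theta_a/\sqrt n$. Define

$$\kappa(\theta)=\sum_a\lambda_a\theta_aD_a^P,\qquad m(\theta)=\sum_a\lambda_a\theta_aD_a^Q,\qquad\sigma(\theta)^2=\sum_a\lambda_a\theta_a^2\chi_a.$$

Let $\mathcal H$ be the space of functions $f(a,z)$ with $\sum_zQ_a(z)f(a,z)=0$ for both $a$, with inner product $\langle f,f'\rangle=\sum_{a,z}\lambda_aQ_a(z)f(a,z)f'(a,z)$. It contains

$$u=\frac{C-\imath}{\sqrt V},\qquad s_\theta(a,z)=\theta_a\Big(\frac{Q_{\bar a}(z)}{Q_a(z)}-1\Big).$$

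We have $\|u\|=1$ and $\|s_\theta\|=\sigma(\theta)$. Since $\sum_zQ_{\bar a}(z)\imath(a,z)=C-D_a^Q$, we also have $\langle u,s_\theta\rangle=m(\theta)/\sqrt V$.

For $f\in\mathcal H$, write $f_n(\mathbf x,\mathbf z)=n^{-1/2}\sum_\ell f(x_\ell,z_\ell)$. For two input words, set $\theta_a(\mathbf c,\mathbf x)=|\{\ell:c_\ell=a\ne x_\ell\}|/(\lambda_a\sqrt n)$. Then

$$\mathbb E_{Q_{\mathbf x}}f_n(\mathbf c,\mathbf Z)=\langle f,s_{\theta(\mathbf c,\mathbf x)}\rangle,\qquad\mathbb D(P_{\mathbf x}\|P_{\mathbf c})=\sqrt n\,\kappa(\theta(\mathbf c,\mathbf x)).\tag{2}$$

Let $G$ be a standard Gaussian vector in $\mathcal H$, with density $\varphi$. If $\mathbf Z\sim Q_{\mathbf x}$ and the type of $\mathbf x$ tends to $\Lambda$, the central limit theorem (CLT) shows that the variables $f_n(\mathbf x,\mathbf Z)$ converge jointly to the variables $\langle G,f\rangle$. This holds along every such sequence of words, so it is uniform over types within any fixed $o(1)$ of $\Lambda$.

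Define the convex set $A_\theta=\{v\in\mathcal H:\langle v,u\rangle\le t,\ \langle v,s_\theta\rangle\le\sigma(\theta)^2/2\}$ and

$$\Delta(\theta)=\int_{\langle v,u\rangle\le t}\big(\varphi(v)-\varphi(v-s_\theta)\big)^+dv=\mathbb P(G\in A_\theta)-\mathbb P(G+s_\theta\in A_\theta).\tag{3}$$

The half-space $\langle v,u\rangle\le t$ represents the noise realizations that Willie can decode. For $\theta\ne0$, with $\sigma=\sigma(\theta)$ and $\rho=m(\theta)/(\sigma\sqrt V)\in(0,1]$,

$$\Delta(\theta)=\Phi_2(t,\sigma/2;\rho)-\Phi_2(t-\rho\sigma,-\sigma/2;\rho).$$

By (3), $\Delta$ is continuous, vanishes at $0$, stays below $1-\epsilon$, and tends to $1-\epsilon$ as $\|\theta\|\to\infty$. For $\epsilon+\delta<1$ we may therefore define the positive constants

$$L(\epsilon,\delta)=\max\{\kappa(\theta):\theta\in[0,\infty)^2,\ \Delta(\theta)\le\delta\},\tag{4}$$

$$L_{\rm f}(\epsilon,\delta)=2\Gamma\,\Phi^{-1}\Big(\frac12+\frac{\delta}{2(1-\epsilon)}\Big),\qquad\Gamma=\Big(\sum_a\frac{\lambda_a(D_a^P)^2}{\chi_a}\Big)^{1/2}.\tag{5}$$

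We use two standard bounds, which go back to [12] and [13].

**Lemma 1.** *Let $R$ be a nonnegative function on a finite set, and let $\gamma\in\mathbb R$.*

*(i) If $\nu_1,\dots,\nu_M$ are distributions and $\mathcal G_1,\dots,\mathcal G_M$ are disjoint sets, then $\frac1M\sum_j\nu_j(\mathcal G_j\cap\{\nu_j\le e^\gamma R\})\le e^\gamma\|R\|_1/M$.*

*(ii) If $\|R\|_1=1$ and $\mu_1,\dots,\mu_M$ are i.i.d. random functions with $0\le\mu_j\le e^\gamma R$ and $\|\mu_j\|_1\le1$, then $\mathbb E\|\frac1M\sum_j\mu_j-\mathbb E\mu_1\|_1\le\sqrt{e^\gamma/M}$.*

*Proof.* Part (i) follows from disjointness. In (ii), the variance of the average at $z$ is at most $e^\gamma R(z)\mathbb E\mu_1(z)/M$. Sum the square roots and apply the Cauchy–Schwarz inequality. ∎

The next lemma provides a single test that works against every flip vector carrying too much information.

**Lemma 2.** *Let $\epsilon+\delta<1$, $L'>L(\epsilon,\delta)$ and $\Theta=\{\theta\in[0,\infty)^2:\kappa(\theta)\ge L'\}$. There is $\theta^*\in\Theta$ such that $\Delta(\theta^*)>\delta$ and*

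$$\mathbb P(G+s_\theta\in A_{\theta^*})\le\mathbb P(G+s_{\theta^*}\in A_{\theta^*})\quad\text{for all }\theta\in\Theta.$$

The proof is in Appendix A.

Let $S(\tau)$ be a random set that contains each position independently with probability $\tau/\sqrt n$, independently of everything else. Let $\mathcal B(\mathbf z,S)$ be the set of output words that agree with $\mathbf z$ outside $S$.

**Lemma 3 (stable decisions do not overfit).** *Let $g$ be any map from output words to input words. Let $\mathbf Z\sim Q_{\mathbf x}$ for an arbitrary $\mathbf x$, and let $0<\tau\le\sqrt n$. Suppose that $|\psi(a,b,z)|\le1$ and $\sum_zQ_a(z)\psi(a,b,z)=0$ for all bits $a,b$. Put $\psi_\ell=\psi(x_\ell,g(\mathbf Z)_\ell,Z_\ell)$. Then*

$$\mathbb E\Big[\mathbf 1\{g\text{ is constant on }\mathcal B(\mathbf Z,S(\tau))\}\exp\Big(\frac{\tau}{2\sqrt n}\sum_\ell\psi_\ell-\frac{\tau^2}{4n}\sum_\ell\psi_\ell^2\Big)\Big]\le1.$$

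The proof is in Appendix B.

## V. Main result

**Theorem 1 (achievability).** *For the channel model of Section III, there are admissible sequences of the following kinds.*

*(a) If $\epsilon+\delta<1$, a dispersion-optimal sequence with $\log M_1/\sqrt n\to L(\epsilon,\delta)$.*

*(b) If $\epsilon+\delta<1$, a flagged sequence with $\log M_1/\sqrt n\to L_{\rm f}(\epsilon,\delta)$.*

*(c) If $\epsilon+\delta\ge1$, a keyless dispersion-optimal sequence with $\log M_1/n\to I_Y-C$.*

*All three sequences are flagged. In (a) and (b), Willie's error probability under $H_1$ is at most $\epsilon+\delta+o(1)$, and $\log M_0=O(\sqrt n)$. No key is needed if $D_a^P>D_a^Q$ for both $a$.*

*Proof.* We prove (a) and then describe the changes for (b) and (c).

*a) Random code generation.* Let $\theta$ attain (4), and abbreviate $\kappa(\theta),m(\theta),\sigma(\theta),s_\theta$ to $\kappa,m,\sigma,s$. Put $\gamma_n=n^{1/3}$ and

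$$M_2=\lceil e^{nC-t\sqrt{nV}}\rceil,\qquad M_1=\lfloor e^{\kappa\sqrt n-2\gamma_n}\rfloor,\qquad M_0=\lceil e^{m\sqrt n+2\gamma_n}/M_1\rceil.$$

If $D_a^P>D_a^Q$ for both $a$, then $\kappa>m$, and $M_0=1$ for large $n$.

Let $\Pi$ be the law of a word obtained by drawing $\lambda$ uniformly from $[\lambda_1-n^{-0.4},\lambda_1+n^{-0.4}]$ and then drawing $n$ independent Bernoulli$(\lambda)$ symbols. Draw the $\mathbf c_j$ independently from $\Pi$. Obtain each $\mathbf x_{ijk}$ independently from $\mathbf c_j$ by flipping each symbol $a$ with probability $\theta_a/\sqrt n$.

Call a word *regular* if its weight is within $2n^{0.6}$ of $n\lambda_1$. A word drawn from $\Pi$ is regular with high probability. We have $\Pi\le e^{O(n^{0.6})}\Lambda^{\otimes n}$ everywhere. On regular words this improves to $\Pi\le e^{O(n^{0.2})}\Lambda^{\otimes n}$, because the ratio at a word of type $T$ is at most $e^{n\mathbb D(T\|\Lambda)}$.

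Let $\overline{\mathbf X}\sim\Pi$, let $\mathbf X$ be its flipped version, and let $\mathbf Y,\mathbf Z$ be the outputs for input $\mathbf X$. With high probability,

$$\Big|\log\frac{P_{\mathbf X}(\mathbf Y)}{P_{\overline{\mathbf X}}(\mathbf Y)}-\kappa\sqrt n\Big|\le\gamma_n,\qquad\Big|\log\frac{Q_{\mathbf X}(\mathbf Z)}{Q_{\overline{\mathbf X}}(\mathbf Z)}-m\sqrt n\Big|\le\gamma_n.\tag{6}$$

Indeed, given a regular $\overline{\mathbf X}$, each difference has mean $O(n^{0.1})$ and variance $O(\sqrt n)$.

*b) Channel reliability analysis.* Willie outputs the unique $j$ for which $\mathbf c_j$ is regular and $Q_{\mathbf c_j}(\mathbf Z)\ge M_2e^{\gamma_n}Q_*^{\otimes n}(\mathbf Z)$. If there is no unique such $j$, he declares an erasure. The codewords other than $\mathbf c_J$ are independent of $\mathbf Z$. By Markov's inequality, one of them passes with probability at most $e^{O(n^{0.2})-\gamma_n}$ under either hypothesis.

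By the CLT and (6), the probability that $\mathbf c_J$ passes tends to $\Phi(t)=1-\epsilon$ under $H_0$, and to $\Phi(t-m/\sqrt V)$ under $H_1$. The difference of these limits is the integral in (3) without the positive part, so it is at most $\delta$.

Bob first looks for the unique $j$ with $P_{\mathbf c_j}(\mathbf Y)\ge e^{n(C+I_Y)/2}P_*^{\otimes n}(\mathbf Y)$. This succeeds with high probability under both hypotheses, by the law of large numbers and Markov's inequality. He then looks for the unique $i$ with $P_{\mathbf x_{ijk}}(\mathbf Y)\ge e^{\kappa\sqrt n-\gamma_n}P_{\mathbf c_j}(\mathbf Y)$, and declares $H_0$ if no $i$ passes. Under $H_1$, the correct $i$ passes by (6).

Let $\widetilde P_{\mathbf c}$ and $\widetilde Q_{\mathbf c}$ be the output distributions of a flipped version of $\mathbf c$. For a word $\mathbf x_{ijk}$ that was not sent, the likelihood ratio in Bob's second step has mean $1$ under $H_0$. Under $H_1$ its mean is $1+\chi_2(\widetilde P_{\mathbf c_j}\|P_{\mathbf c_j})=(1+O(1/n))^n=O(1)$. Hence some incorrect $i$ passes with probability $O(e^{-\gamma_n})$.

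*c) Channel resolvability analysis.* Given $\mathbf c_j$, apply Lemma 1(ii) with $R=Q_{\mathbf c_j}$ to the distributions $Q_{\mathbf x_{ijk}}$, each set to zero where it exceeds $e^{m\sqrt n+\gamma_n}R$. By (6), the discarded mass vanishes in expectation. Hence $\mathbb E\,\mathbb V(\widehat Q_j,\widetilde Q_{\mathbf c_j})\to0$, and we may replace $\widehat Q$ by $\widetilde Q=M_2^{-1}\sum_j\widetilde Q_{\mathbf c_j}$.

Let $\mathcal L_{\mathbf c}=\{Q_{\mathbf c}\le M_2e^{-2\gamma_n}Q_*^{\otimes n}\}$. Let $\mu_{\mathbf c}$ and $\widetilde\mu_{\mathbf c}$ be the restrictions of $Q_{\mathbf c}$ and $\widetilde Q_{\mathbf c}$ to this set. Then

$$\mathbb V(\overline Q,\widetilde Q)\le\frac1{M_2}\sum_j\sum_{\mathbf z\notin\mathcal L_{\mathbf c_j}}\big(Q_{\mathbf c_j}(\mathbf z)-\widetilde Q_{\mathbf c_j}(\mathbf z)\big)^++\sum_{\mathbf z}\Big(\frac1{M_2}\sum_j\big(\mu_{\mathbf c_j}(\mathbf z)-\widetilde\mu_{\mathbf c_j}(\mathbf z)\big)\Big)^+.\tag{7}$$

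For regular $\mathbf c$ and $\mathbf Z\sim Q_{\mathbf c}$, a Taylor expansion gives

$$\log\frac{\widetilde Q_{\mathbf c}(\mathbf Z)}{Q_{\mathbf c}(\mathbf Z)}=\sum_\ell\log\Big(1+\frac{s(c_\ell,Z_\ell)}{\sqrt n}\Big)=s_n(\mathbf c,\mathbf Z)-\frac{\sigma^2}2+o_{\mathbb P}(1).$$

Moreover, $\mathbf Z\notin\mathcal L_{\mathbf c}$ means $u_n(\mathbf c,\mathbf Z)<t+o(1)$. By the CLT, the expectation of the first term of (7) tends to $\Delta(\theta)\le\delta$.

In the second term, Lemma 1(ii) with $R=Q_*^{\otimes n}$ lets us replace both averages by their expectations at an expected cost of $o(1)$. For $\widetilde\mu_{\mathbf c}$, we first discard the set $\{\widetilde Q_{\mathbf c}>e^{\gamma_n}Q_{\mathbf c}\}$. Its $\widetilde Q_{\mathbf c}$-mass is $O(e^{-\gamma_n})$, since $\chi_2(\widetilde Q_{\mathbf c}\|Q_{\mathbf c})=O(1)$. With the variables of (6),

$$\mathbb E\widetilde\mu_{\overline{\mathbf X}}(\mathbf z)=\mathbb P(\mathbf Z=\mathbf z,\ \mathbf z\in\mathcal L_{\overline{\mathbf X}})\ge\mathbb E\mu_{\mathbf X}(\mathbf z)-\mathbb P\big(\mathbf Z=\mathbf z,\ Q_{\overline{\mathbf X}}(\mathbf z)>Q_{\mathbf X}(\mathbf z)\big).$$

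The last term sums to $o(1)$ by (6), because $m>0$.

The word $\mathbf X$ is also a mixture of i.i.d. words, with parameter $\lambda+((1-\lambda)\theta_0-\lambda\theta_1)/\sqrt n$. This parameter is uniform on an interval whose endpoints are within $O(n^{-1/2})$ of the original ones. The law of $\mathbf X$ is therefore within variational distance $O(n^{-0.1})$ of $\Pi$, and $\|\mathbb E\mu_{\mathbf X}-\mathbb E\mu_{\overline{\mathbf X}}\|_1\to0$. Thus the second term of (7) vanishes in expectation.

*d) Identification of a specific code.* The quantities with nonzero limits are the first term of (7) and the two probabilities that $\mathbf c_J$ passes Willie's threshold. Each is an average of $M_2$ i.i.d. variables in $[0,1]$, so each converges in probability. All other terms are nonnegative with vanishing expectation. Some sequence of codes therefore satisfies all the bounds at once, which proves (a).

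*e) Flagged codes.* Take $M_2=\lceil e^{nC-n^{2/3}}\rceil$ and $\theta_a=L_{\rm f}D_a^P/(\Gamma^2\chi_a)$, so that $\kappa=L_{\rm f}$ and $\sigma=L_{\rm f}/\Gamma$. Define $M_1$ and $M_0$ as before, and encode $\lceil(1-\epsilon)M_2\rceil$ of the common messages as before. For every remaining $j$, draw $\mathbf c_j$ and all $\mathbf x_{ijk}$ independently from $\Lambda_n^{\otimes n}$. Here $\Lambda_n\to\Lambda$ is chosen so that $\mathbb I(\Lambda_n,W_{Z|X})=C-3n^{-1/3}$.

Willie applies his threshold to the first group only. Under both hypotheses he is correct with probability tending to $1-\epsilon$, and his undetected errors vanish. Bob adds all words of the second group to the list searched in his first step. That step remains reliable, because the list has $e^{nC+o(n)}$ independent entries and $\Lambda_n^{\otimes n}\le e^{o(n)}\Lambda^{\otimes n}$.

For the second group, apply Lemma 1(ii) with truncation at $\gamma=nC-2n^{2/3}$ and with $R$ the output distribution of $\Lambda_n^{\otimes n}$. The discarded mass vanishes by Chebyshev's inequality, so this group's output is within $o(1)$ of $R$ under both hypotheses. For the first group, step c) gives $\mathbb E\,\mathbb V(Q_{\mathbf c_j},\widehat Q_j)\to2\Phi(\sigma/2)-1=\delta/(1-\epsilon)$. Convexity of $\mathbb V$ and step d) prove (b).

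*f) Positive rate.* Keep the innocent codebook and Willie's decoder from (a). Set $M_0=1$ and $M_1=\lfloor e^{n(I_Y-C)-2n^{2/3}}\rfloor$, and draw all covert codewords independently from $\Pi$. Bob searches all $(M_1+1)M_2$ words for one with $P_{\mathbf x}(\mathbf Y)\ge e^{nI_Y-n^{2/3}}P_*^{\otimes n}(\mathbf Y)$. By the inequalities of Chebyshev and Markov, with high probability exactly the transmitted word passes.

Lemma 1(ii), with $R=Q_*^{\otimes n}$ and truncation at $\gamma=n(C+I_Y)/2$, shows that $\widehat Q$ is within $o(1)$ of $\mathbb EQ_{\overline{\mathbf X}}$. That distribution dominates $\mathbb E\mu_{\overline{\mathbf X}}$, which is within $o(1)$ of $M_2^{-1}\sum_j\mu_{\mathbf c_j}$. Up to terms with vanishing expectation,

$$\mathbb V(\overline Q,\widehat Q)\le\frac1{M_2}\sum_j\big(1-Q_{\mathbf c_j}(\mathcal L_{\mathbf c_j})\big).$$

The right side tends in probability to $1-\epsilon\le\delta$, and step d) proves (c). ∎

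**Theorem 2 (converse).** *For the channel model of Section III, consider any admissible sequence, with a key of any size.*

*(a) If it is dispersion-optimal and $\epsilon+\delta<1$, then $\limsup\log M_1/\sqrt n\le L(\epsilon,\delta)$.*

*(b) If it is flagged and $\epsilon+\delta<1$, then $\limsup\log M_1/\sqrt n\le L_{\rm f}(\epsilon,\delta)$.*

*(c) If it is dispersion-optimal, then $\limsup\log M_1/n\le I_Y-C$.*

*Proof.* Given $\mathbf z$, rank the common messages by $Q_{\mathbf c_j}(\mathbf z)$, breaking ties by index. Let $\mathcal D_j$ be the set on which $j$ ranks first, and let $\widehat J$ be the resulting estimate. This maximum-likelihood decoder also satisfies (1). For a constant $K$, let $\mathcal E_j$ be the set on which $j$ ranks first among the $j'$ with $d(\mathbf c_j,\mathbf c_{j'})\le2K\sqrt n$. We need three lemmas, which are proved in Appendices C and D.

**Lemma 4.** *Suppose that $\log M_2\ge nC-o(n)$. There is $\eta_n\to0$ such that, calling $j$ typical when the type of $\mathbf c_j$ is within $\eta_n$ of $\Lambda$, the $\mathbb P_0$-probability that $J$ is atypical and Willie decodes it correctly vanishes for every decoder. For a dispersion-optimal admissible sequence, $J$ is typical with high probability, and*

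$$\mathbb P_0\big(\mathbf Z\notin\mathcal D_J,\ u_n(\mathbf c_J,\mathbf Z)\le t'\big)\to0\quad\text{for every }t'<t.\tag{8}$$

**Lemma 5.** *Call $\mathbf x$ $L'$-remote if $\kappa(\theta(\mathbf c_j,\mathbf x))\ge L'$ for every $j$. If Bob's error probability vanishes and $\log M_1\ge L''\sqrt n$ with $L''>L'>0$, then the word sent under $H_1$ is $L'$-remote with high probability.*

**Lemma 6.** *Consider a dispersion-optimal admissible sequence. For every $\eta>0$ there is $\tau>0$ such that*

$$\mathbb P_0\big(u_n(\mathbf c_J,\mathbf Z)\le t-\eta,\ \mathcal B(\mathbf Z,S(\tau))\not\subset\mathcal D_J\big)\to0.$$

*Moreover, $\mathbb P_0(\mathcal B(\mathbf Z,S(\tau'))\not\subset\mathcal E_J)\to0$ for all $K,\tau'>0$.*

Suppose that (a) fails. Then $\log M_1\ge L''\sqrt n$ along a subsequence, for some $L''>L'>L(\epsilon,\delta)$. Take $\Theta$ and $\theta^*$ from Lemma 2, and write $s=s_{\theta^*}$, $\sigma=\sigma(\theta^*)$ and $A=A_{\theta^*}$. Fix $\eta>0$ and take $\tau$ from Lemma 6. The constants $K$ and $\tau'$ are chosen below.

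*a) The test.* Willie draws independent sets $S=S(\tau)$ and $S'=S(\tau')$. He accepts $H_0$ if and only if the following hold:

1. $\widehat J$ is typical, $u_n(\mathbf c_{\widehat J},\mathbf Z)\le t-\eta$, and $s_n(\mathbf c_{\widehat J},\mathbf Z)\le\sigma^2/2$;
2. $\mathcal B(\mathbf Z,S)\subset\mathcal D_{\widehat J}$;
3. $\mathcal B(\mathbf Z,S')\subset\mathcal E_{\widehat J}$.

Under $H_0$, Lemma 4 and the CLT show that condition 1 holds with $J$ in place of $\widehat J$ with probability at least $\mathbb P(G\in A)-\eta-o(1)$. On that event, up to vanishing probability, Lemma 6 gives $\widehat J=J$ and conditions 2 and 3. Hence

$$\mathbb P_0(\text{accept})\ge\mathbb P(G\in A)-\eta-o(1).\tag{9}$$

Now let $\mathbf Z\sim Q_{\mathbf x}$ for an $L'$-remote word $\mathbf x$. The following bounds are uniform in $\mathbf x$. Put $B=3\max(\|u\|_\infty,\|s\|_\infty)$.

*b) Distant codewords.* Apply Lemma 3 to $g(\mathbf Z)=\mathbf c_{\widehat J}$, with $B\psi(a,b,z)=\sum_\zeta Q_a(\zeta)u(b,\zeta)-u(b,z)$. By (2),

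$$\frac B{\sqrt n}\sum_\ell\psi_\ell=\frac{m(\theta(\mathbf c_{\widehat J},\mathbf x))}{\sqrt V}-u_n(\mathbf c_{\widehat J},\mathbf Z).$$

Conditions 1 and 2 and Markov's inequality give

$$\mathbb P\big(\text{accept},\ d(\mathbf c_{\widehat J},\mathbf x)>K\sqrt n\big)\le\exp\Big(\frac{\tau^2}4-\frac\tau{2B}\Big(\frac{K\min_aD_a^Q}{\sqrt V}-t\Big)\Big).\tag{10}$$

Choose $K$ so that this is at most $\eta$.

*c) Nearby codewords.* Let $\mathcal N$ be the set of typical $j$ with $d(\mathbf c_j,\mathbf x)\le K\sqrt n$. It remains to bound the probability of the event $\mathcal A$ that Willie accepts and $\widehat J\in\mathcal N$. We may assume that $\mathcal N$ is nonempty, so the type of $\mathbf x$ is within $o(1)$ of $\Lambda$.

Now let $g(\mathbf z)$ be the codeword of the highest-ranked message in $\mathcal N$. Any two codewords indexed by $\mathcal N$ are within distance $2K\sqrt n$. On $\mathcal A$, condition 3 therefore makes $g$ equal to $\mathbf c_{\widehat J}$ throughout $\mathcal B(\mathbf Z,S')$. Put $\vartheta(\mathbf z)=\theta(g(\mathbf z),\mathbf x)$, which lies in $\Theta$ because $\mathbf x$ is remote.

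For $f\in\{u,s\}$, apply Lemma 3 with parameter $\tau'$ and

$$B\psi(a,b,z)=f(a,z)+\sum_\zeta Q_a(\zeta)f(b,\zeta)-f(b,z).$$

This function vanishes when $a=b$, so $\sum_\ell\psi_\ell^2\le K\sqrt n$. It follows that

$$\mathbb P\Big(\mathcal A,\ f_n(\mathbf x,\mathbf Z)+\langle f,s_{\vartheta(\mathbf Z)}\rangle>f_n(g(\mathbf Z),\mathbf Z)+\eta\Big)\le e^{-\tau'\eta/(2B)+o(1)}.$$

Outside these two exceptional events, $\mathcal A$ implies

$$u_n(\mathbf x,\mathbf Z)+\langle u,s_{\vartheta(\mathbf Z)}\rangle\le t,\qquad s_n(\mathbf x,\mathbf Z)+\langle s,s_{\vartheta(\mathbf Z)}\rangle\le\sigma^2/2+\eta.\tag{11}$$

*d) Decoupling the decision from the noise.* We cannot yet apply the CLT to (11), because $\vartheta(\mathbf Z)$ may depend on the two sums. Let $n_a$ be the number of symbols $a$ in $\mathbf x$. Fix integers $N(a,z)$ with $|N(a,z)-n_aQ_a(z)|\le1$ and $\sum_zN(a,z)=n_a$. Let $\mathcal T$ be the set of output words whose joint counts with $\mathbf x$ are $N$. Draw $\mathbf Z'$ uniformly from $\mathcal T\cap\mathcal B(\mathbf Z,S')$ if this set is nonempty, and uniformly from $\mathcal T$ otherwise.

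The intersection is nonempty if, for each $(a,z)$, at most $N(a,z)$ positions outside $S'$ have $(x_\ell,Z_\ell)=(a,z)$. The number of such positions is binomial, with mean $n_aQ_a(z)(1-\tau'/\sqrt n)$ and variance at most $n$. By Chebyshev's inequality, $\mathbb P(\mathbf Z'\notin\mathcal B(\mathbf Z,S'))=O(\tau'^{-2})$ for large $n$, with a constant depending only on the channel.

The permutations of positions that fix $\mathbf x$ preserve the law of $(\mathbf Z,S',\mathbf Z')$ and the joint type of $(\mathbf x,\mathbf Z)$. They also act transitively on $\mathcal T$. Thus $\mathbf Z'$ is uniform on $\mathcal T$ given that joint type, and so it is independent of the pair $(u_n(\mathbf x,\mathbf Z),s_n(\mathbf x,\mathbf Z))$.

On $\mathcal A\cap\{\mathbf Z'\in\mathcal B(\mathbf Z,S')\}$ we have $\vartheta(\mathbf Z)=\vartheta(\mathbf Z')$. Choose $\tau'$ so that the three exceptional events of steps c) and d) have total probability at most $\eta$ for large $n$. Replace $\vartheta(\mathbf Z)$ by $\vartheta(\mathbf Z')$ in (11), condition on $\mathbf Z'$, and apply the CLT. The joint distribution functions converge uniformly because their limit is continuous. With Lemma 2, we obtain

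$$\mathbb P(\mathcal A)\le\sup_{\theta\in\Theta}\mathbb P(G+s_\theta\in A)+\eta+\frac\eta\sigma+o(1)=\mathbb P(G+s\in A)+\eta+\frac\eta\sigma+o(1).\tag{12}$$

By Lemma 5, the bounds (10) and (12) control the acceptance probability under $H_1$ up to $o(1)$. Comparing with (9) gives $\delta\ge\Delta(\theta^*)-3\eta-\eta/\sigma$. For small $\eta$ this contradicts $\Delta(\theta^*)>\delta$, which proves (a).

*e) Flagged codes.* Suppose that $\log M_1\ge L''\sqrt n$ along a subsequence, and let $0<L'<L''$. Let $\mathcal G_j=\{\widetilde J=j\}$ and $R_j=\sum_{j'\ne j}(Q_{\mathbf c_{j'}}+\widehat Q_{j'})$. Since undetected errors vanish, $M_2^{-1}\sum_jR_j(\mathcal G_j)\le\omega_n^2$ for some positive $\omega_n\to0$.

The sets $\mathcal F_j=\{R_j\le\omega_nQ_{\mathbf c_j}\}$ are disjoint once $\omega_n<1$, and $Q_{\mathbf c_j}(\mathcal G_j\setminus\mathcal F_j)\le R_j(\mathcal G_j)/\omega_n$. Lemma 4 then gives

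$$\frac1{M_2}\sum_{j\text{ typical}}Q_{\mathbf c_j}(\mathcal F_j)\ge1-\epsilon-o(1).\tag{13}$$

Every ratio $Q_{\mathbf x}(\mathbf Z)/Q_{\mathbf c_j}(\mathbf Z)$ is a product of some of the variables $Q_{\bar c_{j,\ell}}(Z_\ell)/Q_{c_{j,\ell}}(Z_\ell)$, which are independent under $Q_{\mathbf c_j}$. Hence $\mathbf 1_{\mathcal F_j}$ and $(1-\widehat Q_j/Q_{\mathbf c_j})^+$ are nonincreasing functions of these variables. Harris's inequality [14] states that two bounded nonincreasing functions of independent real variables have nonnegative covariance.

On $\mathcal F_j$ we have $M_2(\overline Q-\widehat Q)\ge Q_{\mathbf c_j}-\widehat Q_j-\omega_nQ_{\mathbf c_j}$. Therefore

$$\mathbb V(\overline Q,\widehat Q)+\omega_n\ge\frac1{M_2}\sum_j\mathbb E_{Q_{\mathbf c_j}}\Big[\mathbf 1_{\mathcal F_j}\Big(1-\frac{\widehat Q_j}{Q_{\mathbf c_j}}\Big)^+\Big]\ge\frac1{M_2}\sum_jQ_{\mathbf c_j}(\mathcal F_j)\,\mathbb V(Q_{\mathbf c_j},\widehat Q_j).\tag{14}$$

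Now take $s=s_{\theta^\circ}$ with $\theta_a^\circ=L'D_a^P/(\Gamma^2\chi_a)$, and put $\sigma=\|s\|=L'/\Gamma$. Let $j$ be typical and let $\mathbf x$ be $L'$-remote. Under $Q_{\mathbf x}$, the sum $s_n(\mathbf c_j,\mathbf Z)$ has bounded variance, and by (2) its mean is $L'\kappa(\theta(\mathbf c_j,\mathbf x))/\Gamma^2\ge\sigma^2$. If $d(\mathbf c_j,\mathbf x)\le n^{3/4}$, its variance tends to $\sigma^2$ and the CLT applies. Otherwise its mean diverges.

In both cases, the event $s_n(\mathbf c_j,\mathbf Z)\le\sigma^2/2$ has $Q_{\mathbf x}$-probability at most $\Phi(-\sigma/2)+o(1)$, uniformly. Its $Q_{\mathbf c_j}$-probability is $\Phi(\sigma/2)+o(1)$. Thus $\mathbb V(Q_{\mathbf c_j},\widehat Q_j)\ge2\Phi(\sigma/2)-1-\beta_j-o(1)$, where $\beta_j$ is the fraction of the words $\mathbf x_{ijk}$ that are not remote. By Lemma 5, the average of the $\beta_j$ vanishes. Then (13) and (14) yield

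$$\delta\ge(1-\epsilon)\big(2\Phi(L'/(2\Gamma))-1\big),$$

that is, $L'\le L_{\rm f}(\epsilon,\delta)$. This proves (b).

*f) Positive rate.* By Lemma 4, the type of $\mathbf Z$ tends to $Q_*$ in probability under $H_0$. Fix $\eta>0$. Since $Q_0\ne Q_1$, an input whose type is more than $\eta$ from $\Lambda$ produces, with high probability, an output type bounded away from $Q_*$. By (1), the type of the word sent under $H_1$ is therefore within $\eta$ of $\Lambda$ with probability at least $1-\delta-o(1)$.

Such a word satisfies $P_{\mathbf x}(\mathbf Y)\le e^{n(I_Y+O(\eta))}P_*^{\otimes n}(\mathbf Y)$ with high probability. Lemma 1(i), applied to Bob's decoding sets for each key value, gives $1-\delta-o(1)\le e^{n(I_Y+O(\eta))}/(M_1M_2)$. Letting $\eta\to0$ proves (c). ∎

**Remark 1.** Put $L_0(\delta)=2\Gamma\Phi^{-1}((1+\delta)/2)$, the value of both (4) and (5) at $\epsilon=0$. Then $L_0\le L<L_{\rm f}$. Indeed, for $\theta\ne0$,

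$$(1-\epsilon)\big(2\Phi(\sigma/2)-1\big)<\Delta(\theta)\le2\Phi(\sigma/2)-1.$$

The first inequality holds because $\rho>0$ makes $\mathbb E[(1-e^{\langle G,s_\theta\rangle-\sigma^2/2})^+\mid\langle G,u\rangle]$ nonincreasing and nonconstant. The claim follows since $\kappa\le\Gamma\sigma$, with equality along one ray. Thus, among flagged codes, insisting on the largest innocent codebook strictly lowers the covert throughput.

**Example 1.** Consider binary symmetric channels to Bob and Willie with crossover probabilities $0<p_B<p_W<1/2$. No key is needed, and

$$\Gamma=\sqrt{p_W(1-p_W)}\;\frac{1-2p_B}{1-2p_W}\log\frac{1-p_B}{p_B}.$$

If $\theta'_0=\theta'_1$, then $\mathbb P(G+s_\theta\in A_{\theta'})$ depends on $\theta$ only through $\theta_0+\theta_1$. By (3), $\Delta(\theta)\ge\Delta(\theta')$ whenever $\kappa(\theta)=\kappa(\theta')$, so equal flip probabilities are optimal. For these, $\rho=1$ and $\Delta=\Phi(r)-\Phi(r-\sigma)$ with $r=\min(t,\sigma/2)$. The optimal covert message length for dispersion-optimal codes is therefore

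$$\log M_1\sim\begin{cases}2\Gamma\,\Phi^{-1}\big(\frac{1+\delta}2\big)\sqrt n,&\delta\le1-2\epsilon,\\[3pt] \Gamma\big(\Phi^{-1}(\epsilon+\delta)-\Phi^{-1}(\epsilon)\big)\sqrt n,&1-2\epsilon<\delta<1-\epsilon,\\[3pt] \big(\mathbb H_b(p_W)-\mathbb H_b(p_B)\big)\,n,&1-\epsilon\le\delta<1,\end{cases}$$

where $\mathbb H_b$ is the binary entropy. In the first range Willie's failures give no gain, because they occur only at noise levels that he would have found suspicious anyway.

**Remark 2.** The order of growth needs neither of our two restrictions: every admissible sequence with $\epsilon+\delta<1$ has $\log M_1=O(\sqrt n)$. To see this, let Willie accept when condition 2 holds and $u_n(\mathbf c_{\widehat J},\mathbf Z)\le r$. By (15) and (16) in Appendix D, he accepts under $H_0$ with probability at least $1-\epsilon-O(\tau)-O(r^{-2})-o(1)$. This exceeds $\delta$ by a fixed margin for small $\tau$ and large $r$.

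If $\log M_1/\sqrt n$ diverged along a subsequence, Lemma 5 would place the covert words farther than $K\sqrt n$ from all innocent codewords with high probability, for every $K$. Then (10), with $r$ in place of $t$, would contradict (1). We do not determine the constant for codes outside the two classes, or the least key size.

## Appendix A. Proof of Lemma 2

The function $\Delta$ is continuous and stays below its limit at infinity, so it has a minimizer $\theta^*\ne0$ on the closed convex set $\Theta$. By (4), $\Delta(\theta^*)>\delta$. Let

$$h(\theta)=\mathbb P(G+s_\theta\in A_{\theta^*})=\int_{A_{\theta^*}}\varphi(v-s_\theta)\,dv>0.$$

The set on which $\varphi(v)=\varphi(v-s_{\theta^*})$ is a hyperplane, so it has measure zero. Differentiating (3) by dominated convergence gives $\nabla\Delta(\theta^*)=-\nabla h(\theta^*)$. By minimality, $\nabla h(\theta^*)\cdot(\theta-\theta^*)\le0$ for all $\theta\in\Theta$.

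Prékopa's theorem [15] implies that $v\mapsto\mathbb P(G+v\in A)$ is log-concave for every convex set $A$. Since $\theta\mapsto s_\theta$ is linear, $\log h$ is concave. It lies below its tangent plane at $\theta^*$, and hence $h\le h(\theta^*)$ on $\Theta$. ∎

## Appendix B. Proof of Lemma 3

Put $\pi=\tau/(2\sqrt n)\le1/2$ and $T=S(\tau/2)$. Let $\mathcal S(T)$ be the event that $g$ is constant on $\mathcal B(\mathbf Z,T)$. Condition on $T$ and on the symbols outside $T$. This determines whether $\mathcal S(T)$ occurs and, if it does, the word $g(\mathbf Z)$. The symbols inside $T$ remain independent with laws $Q_{x_\ell}$. Since $\psi$ is centered,

$$\mathbb E\Big[\mathbf 1_{\mathcal S(T)}\prod_{\ell\in T}(1+\psi_\ell)\Big]=\mathbb P(\mathcal S(T))\le1.$$

Now condition on $\mathbf Z$ instead. The conditional expectation of the same variable is

$$\prod_{\ell=1}^n(1+\pi\psi_\ell)\cdot\mathbb P(\mathcal S(T')\mid\mathbf Z),$$

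where $T'$ contains each position $\ell$ independently with probability $\pi(1+\psi_\ell)/(1+\pi\psi_\ell)\le2\pi$. We can couple the sets so that $T'\subset S(\tau)$, and then $\mathcal S(S(\tau))$ implies $\mathcal S(T')$. The lemma follows from $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. ∎

## Appendix C. Proofs of Lemmas 4 and 5

*Lemma 4.* Fix $\eta>0$. There is $\xi>0$ such that every type more than $\eta$ from $\Lambda$ has mutual information at most $C-2\xi$ on Willie's channel. Let $R$ be the sum of the $n+1$ product output distributions induced by the input types. By Chebyshev's inequality, a codeword of such a type satisfies $Q_{\mathbf c}(\mathbf Z)\le e^{n(C-\xi)}R(\mathbf Z)$ with high probability, uniformly. By Lemma 1(i), the probability that such a codeword is sent and decoded correctly is at most $o(1)+(n+1)e^{n(C-\xi)}/M_2$. This bound vanishes and does not depend on the decoder. Letting $\eta=\eta_n\to0$ slowly proves the first claim.

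For a dispersion-optimal sequence, apply Lemma 1(i) again, with $R=Q_*^{\otimes n}$ and $\gamma=\log M_2-n^{1/3}$. Outside an event of vanishing probability, $\mathbf Z\in\mathcal D_J$ then implies

$$\mathcal U=\{J\text{ is typical and }u_n(\mathbf c_J,\mathbf Z)\le t_n\},$$

for some sequence $t_n\to t$ with $t_n\ge t$. By the CLT, $\mathbb P_0(\mathcal U)=(1-\epsilon)\mathbb P(J\text{ typical})+o(1)$. On the other hand, $\mathbb P_0(\mathbf Z\in\mathcal D_J)\ge1-\epsilon-o(1)$. Hence $\mathbb P(J\text{ typical})\to1$ and $\mathbb P_0(\mathcal U,\ \mathbf Z\notin\mathcal D_J)\to0$, which gives (8). ∎

*Lemma 5.* If $\mathbf x$ is not remote, then (2) gives $\mathbb D(P_{\mathbf x}\|P_{\mathbf c_j})<L'\sqrt n$ for some $j$. These two words differ in $O(\sqrt n)$ positions, so their log-likelihood ratio has variance $O(\sqrt n)$ under $P_{\mathbf x}$. Put $R=\sum_jP_{\mathbf c_j}$ and $\gamma=(L'+L'')\sqrt n/2$. Then $P_{\mathbf x}(\mathbf Y)\le e^\gamma R(\mathbf Y)$ with high probability, uniformly over such $\mathbf x$.

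Apply Lemma 1(i), for each key value, to the $M_1M_2$ covert codewords. The probability that the transmitted word is not remote and Bob is correct is at most $o(1)+e^\gamma/M_1$, which vanishes. Since Bob is correct with high probability, the lemma follows. ∎

## Appendix D. Proof of Lemma 6

For an input $a$, fix a *best* output symbol that minimizes $Q_{\bar a}(z)/Q_a(z)$ and a *worst* one that maximizes it. These symbols also minimize and maximize $u(a,z)$, which is an increasing function of that ratio. Under $H_0$, obtain $\mathbf Z^+$ and $\mathbf Z^-$ from $\mathbf Z$ by overwriting each position $\ell\in S(\tau)$ with the best and the worst symbol for $c_{J,\ell}$, respectively. We use three facts, valid for any innocent codebook.

First, $\mathbf Z^-$ maximizes all the ratios $Q_{\mathbf c_j}/Q_{\mathbf c_J}$ simultaneously over $\mathcal B(\mathbf Z,S(\tau))$. Therefore

$$\mathbf Z^-\in\mathcal D_J\ \Longrightarrow\ \mathcal B(\mathbf Z,S(\tau))\subset\mathcal D_J,\qquad\text{and likewise for }\mathcal E_J.\tag{15}$$

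Second, overwriting changes the law of each symbol by at most $\tau^2/(nQ_{\min})$ in chi-squared divergence, where $Q_{\min}=\min_{a,z}Q_a(z)$. By the Cauchy–Schwarz inequality, every set $E$ satisfies

$$\big|\mathbb P_0((J,\mathbf Z^\pm)\in E)-\mathbb P_0((J,\mathbf Z)\in E)\big|\le\sqrt{\big(e^{\tau^2/Q_{\min}}-1\big)\,\mathbb P_0((J,\mathbf Z)\in E)}.\tag{16}$$

In particular, for fixed $\tau$, an event of vanishing probability for $(J,\mathbf Z)$ also has vanishing probability for $(J,\mathbf Z^\pm)$.

Third, there are channel constants $b_1,b_2>0$ such that, with high probability,

$$u_n(\mathbf c_J,\mathbf Z^+)\le u_n(\mathbf c_J,\mathbf Z)-b_1\tau,\qquad u_n(\mathbf c_J,\mathbf Z^-)\le u_n(\mathbf c_J,\mathbf Z)+b_2\tau.\tag{17}$$

Indeed, given $J$, the two increments have variance $O(n^{-1/2})$ and means $\frac\tau n\sum_\ell\min_zu(c_{J,\ell},z)$ and $\frac\tau n\sum_\ell\max_zu(c_{J,\ell},z)$. Each minimum is negative, because $u(a,\cdot)$ is centered and nonconstant.

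For the first claim of the lemma, take $\tau=\eta/(2b_2)$. By (17), outside an event of vanishing probability, $u_n(\mathbf c_J,\mathbf Z)\le t-\eta$ implies $u_n(\mathbf c_J,\mathbf Z^-)\le t-\eta/2$. By (8) and (16), this in turn implies $\mathbf Z^-\in\mathcal D_J$, outside another such event. Now apply (15).

For the second claim, (15) and (16) show that it suffices to prove $\mathbb P_0(\mathbf Z\notin\mathcal E_J)\to0$. Fix $r>0$, and now choose $\tau>0$ so that $r-b_1\tau\le t-1$. If $\mathbf Z\notin\mathcal E_J$, some message whose codeword is within $2K\sqrt n$ of $\mathbf c_J$ outranks $J$. This comparison depends only on the positions where the two codewords differ.

Given $(J,\mathbf Z)$, the set $S(\tau)$ misses all these positions with probability at least $(1-\tau/\sqrt n)^{2K\sqrt n}\to e^{-2K\tau}$. When it does, $\mathbf Z^+\notin\mathcal D_J$. By (17),

$$\big(e^{-2K\tau}-o(1)\big)\,\mathbb P_0\big(\mathbf Z\notin\mathcal E_J,\ u_n(\mathbf c_J,\mathbf Z)\le r\big)\le\mathbb P_0\big(\mathbf Z^+\notin\mathcal D_J,\ u_n(\mathbf c_J,\mathbf Z^+)\le t-1\big)+o(1).$$

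The right side vanishes by (8) and (16). Finally, $\mathbb P_0(u_n(\mathbf c_J,\mathbf Z)>r)=O(r^{-2})$ by Chebyshev's inequality, and $r$ is arbitrary. ∎
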